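# Are your spectra proportional? Alignability testing with type I error control over all covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Two datasets that can be aligned by a similarity transformation have proportional leading population eigenvalues. Ma, Sun, Donoho and Zou proposed a chi-square test of this hypothesis. Their proof of validity needs a known scale, a known and fixed number of distinct supercritical spikes, matching bulk spectra and proportional dimensions. We give a modified test that needs none of these conditions. Under the same moment assumption, its worst-case type I error over all covariance matrices of all dimensions converges to the nominal level. For Gaussian data, the number of eigenvalues compared may grow polynomially. In the original setting, the known-scale version of our test is asymptotically equivalent to the original one, so no local power is lost. The main tool is a non-asymptotic chi-square bound for the distance between the spectra of two Gaussian perturbations of an arbitrary symmetric matrix. The bound also proves that the original test remains valid when spikes are tied.

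## Introduction

Before two single-cell datasets are merged, one would like to know whether they share a low-dimensional structure. Ma, Sun, Donoho and Zou [1] made this a testing problem. In their model, alignability means that the $r$ leading eigenvalues of two population covariance matrices agree up to a common factor. Their procedure, SMAI-test, compares the leading sample eigenvalues and refers the result to a $\chi^2_r$ distribution. Their main theorem states that its type I error is asymptotically controlled.

This guarantee has three limitations. First, the test must be supplied with the true scale and the true number of spikes. Second, the spikes must be supercritical, and the two bulk spectra must bias the sample eigenvalues equally up to $o(d^{-1/2})$, where $d$ is the number of genes. This generally fails when the datasets have different noise levels. Third, the proof uses a central limit theorem [2, Theorem 2.2] that requires distinct spikes. Tied spikes have non-Gaussian limits [2, 3], and they arise from any sufficiently symmetric signal, such as a circle.

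Related two-sample methods also restrict the spectrum. The tests in [2, 4] assume distinct supercritical spikes. The simulations in [4] suggest that the level survives ties, but the theory there excludes them. Xu, Wen and Feng [5] allow heavy-tailed elliptical data, with distinct spikes of the order of the dimension. Chen and Ma [6] give a scale-invariant alignability test in a low-rank model with heterogeneous noise. For Gaussian symmetric matrices, the tests in [7] allow ties of known multiplicity. For a single sample, [8] gives inference across the phase transition, and [9] studies clusters of leading eigenvalues. We know of no earlier test of proportional leading eigenvalues that is valid uniformly over the population spectra and detects differences at the parametric rate.

We present such a test, the uniform alignability test (UA-test). We prove that its level holds without any assumption on the covariance matrices, and that it matches SMAI-test in the setting of [1].

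## Results

### Overview of UA-test

UA-test keeps the leading sample eigenvalues that lie above a visible spectral gap. It removes their bias separately in each dataset and compares the corrected values on a logarithmic scale, where the unknown factor becomes a common shift. The statistic is referred to a chi-square distribution whose degrees of freedom are estimated from the data and may be fractional. The algorithm and the theorems are stated in Materials and Methods, and the proofs are in the Supplementary Notes.

### UA-test controls the type I error for all covariance matrices

Theorem 1 shows that the largest rejection probability over the entire null hypothesis converges to the nominal level. The table compares its conditions with those used in [1].

| | Proof in [1] | Theorem 1 |
|---|---|---|
| Scale factor | known | unknown |
| Leading eigenvalues | distinct, bounded, supercritical | arbitrary |
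| Remaining eigenvalues | convergent and matched | arbitrary |
| True number of spikes | known and fixed | arbitrary |
| Number of cells | proportional to $d$ | arbitrary |
| Number of eigenvalues compared | fixed | fixed, or $o(d^{1/7})$ if Gaussian |
| Gaussian moments matched | first four | first, second and fourth |

### Ties need extra degrees of freedom only when the precisions differ

A group of $m$ nearly equal spikes fluctuates like the spectrum of $D+\sigma W$. Here $W$ is a Gaussian symmetric matrix, and $D$ records gaps that are too small to estimate. Theorem 4 removes this nuisance parameter. If the two datasets have standard errors $\sigma$ and $\tau$, then for every $D$ it suffices to add

$$
\binom m2\kappa(\sigma,\tau),\qquad \kappa(\sigma,\tau)=\frac{(\sigma-\tau)^2}{\sigma^2+\tau^2},
$$

degrees of freedom. No correction is needed when $\sigma=\tau$. When $\sigma\ne\tau$, the coefficient $\kappa$ is the best possible, and the size of the uncorrected test tends to one as $m$ grows.

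### UA-test retains the local power of SMAI-test

For fixed $r$, UA-test detects departures of larger order than $d^{-1/2}$ among the eigenvalues above a gap, whether or not they are tied (Theorem 2). In the setting of [1], with a small enough gap parameter, its known-scale p-value differs from the SMAI p-value by $o_P(1)$. This holds under the null and under local alternatives (Theorem 3). Our results therefore imply the level guarantee of [1], and establish it for tied spikes as well.

## Discussion

The spiked model is not needed for the validity of an alignability test. It matters only for power. Because the guarantee is uniform, it covers near-ties and near-critical spikes, which cannot be ruled out by inspecting the data.

Some restrictions remain. We keep the independent-entry model and the fourth-moment condition of [1], whereas [2, 4, 5] allow other distributions under stronger spectral assumptions. If one dataset shows no gap beyond its first eigenvalue, UA-test does not reject, so a large p-value is not by itself evidence of alignability. We do not claim that the exponent $1/7$ is optimal. The guarantees for the test are asymptotic, and we report no numerical experiments.

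## Materials and Methods

### UA-test algorithm

The inputs are matrices $X_\ell\in\mathbb R^{d_\ell\times n_\ell}$ for $\ell=1,2$, an integer $r<d:=\min(d_1,d_2)$, and a gap parameter $c>0$. In [1], $d_1=d_2$ counts genes and $n_\ell$ counts cells. Put $\delta=(rd)^{-1/4}$.

1. **Locate gaps.** Let $\lambda_1^{(\ell)}\ge\dots\ge\lambda_{d_\ell}^{(\ell)}$ be the eigenvalues of $d_\ell^{-1}X_\ell X_\ell^\top$. With $\max\emptyset=0$, set
$$
K(s)=\min_{\ell=1,2}\max\{k\le r:\lambda_k^{(\ell)}>e^s\lambda_{k+1}^{(\ell)}\}.
$$
If $K(3c)\le1$, return $p=1$.

2. **Remove the bias.** In each dataset, for $i\le K(c)$, compute
$$
\hat g_i=\frac1{d_\ell}\sum_{j=r+1}^{d_\ell}\frac1{\lambda_i-\lambda_j},\quad
\hat h_i=\frac1{d_\ell}\sum_{j=r+1}^{d_\ell}\frac1{(\lambda_i-\lambda_j)^2},\quad
y_i=-\log\hat g_i,\quad
\hat\sigma_i^2=\frac{2\hat h_i}{d_\ell\hat g_i^2}.
$$

3. **Form the statistic.**
$$
T=\min_{b\in\mathbb R}\sum_{i\le K(3c)}\frac{(y_i^{(1)}-y_i^{(2)}-b)^2}{(\hat\sigma_i^{(1)})^2+(\hat\sigma_i^{(2)})^2}.
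$$

4. **Calibrate.** Link $i$ and $i+1\le K(c)$ if $y_i^{(\ell)}-y_{i+1}^{(\ell)}\le2\delta$ for both $\ell$. Write $i\sim j$ if a chain of links joins them. Set
$$
\hat\nu=K(c)-1+\sum_{i<j,\ i\sim j}\kappa(\hat\sigma_i^{(1)},\hat\sigma_i^{(2)}).
$$
Return the upper tail probability $p$ of the $\chi^2_{\hat\nu}$ distribution at $T$.

If the scale $\beta$ is known, fix $b=\log\beta$, add one to $\hat\nu$, and stop in Step 1 only when $K(3c)=0$. We write $T^\circ$ and $p^\circ$ for this version.

The spike estimator $1/\hat g_i$ is due to Bai and Ding [10]. The variance estimator follows [2], and the gap rule adapts the rank selector of [1].

### Theoretical guarantee of UA-test

Let $X_\ell=Q_\ell\Sigma_\ell^{1/2}$, where $\Sigma_\ell$ is positive semidefinite. Its eigenvalues are $\theta_1^{(\ell)}\ge\theta_2^{(\ell)}\ge\cdots$, continued by zeros. We assume the following.

**(B1)** $Q_1$ and $Q_2$ are independent. Each has i.i.d. entries from a fixed distribution with mean 0, variance 1 and fourth moment 3.

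**(B2)** Either $r$ is fixed, or the entries are Gaussian and $r=r_d=o(d^{1/7})$.

The null hypothesis is the consequence of alignability tested in [1]:

$$
H_0:\quad\text{for some }\beta>0,\qquad \theta_i^{(1)}=\beta\theta_i^{(2)}\quad\text{for all } i\le r.
$$

**Theorem 1.** *Assume (B1), (B2) and $r\ge2$. For every fixed $c>0$ and $\alpha\in(0,1)$,*

$$
\lim_{d\to\infty}\ \sup\ P(p\le\alpha)=\alpha .
$$

*The supremum is over all $d_1,d_2$ with minimum $d$, all $n_1,n_2$, and all $\Sigma_1,\Sigma_2$ satisfying $H_0$. The same holds for $p^\circ$, computed with the true $\beta$, for $r\ge1$.*

### Power and comparison with SMAI-test

For a positive semidefinite matrix $\Gamma$ with eigenvalues $\gamma_i$, define

$$
\psi_\Gamma(t)=t+\frac1d\sum_i\frac{t\gamma_i}{t-\gamma_i},\qquad
x(\Gamma)=\inf_{t>\|\Gamma\|}\psi_\Gamma(t).
$$

Let $\Sigma\wedge\theta$ denote $\Sigma$ with its eigenvalues capped at $\theta$. For each dataset put $x_j=x(\Sigma\wedge\theta_j)$, computed with $d_\ell$ in place of $d$. Lemma 7 shows that $x_j$ is the first-order location of $\lambda_j$.

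**Theorem 2.** *Assume (B1) and (B2), and let $2\le m\le r$. Suppose each dataset has an index $j\in[m,r]$ with $x_j>e^{4c}x_{j+1}$. If*

$$
\frac d{r^2}\min_b\sum_{i\le m}\Big(\log\frac{\theta_i^{(1)}}{\theta_i^{(2)}}-b\Big)^2\to\infty,
$$

*then $P(p\le\alpha)\to1$.*

For fixed $r$ this rate cannot be improved. Multiplying one eigenvalue by $e^u$, with $u$ small, changes a Gaussian dataset with $d$ rows by $O(du^2)$ in Kullback–Leibler divergence.

The next condition is the spiked model of [1], with the separation from the bulk made explicit and the two bulks allowed to differ.

**(S)** The integer $r$ is fixed, $d_1=d_2=d$, and $n_\ell/d\to\omega_\ell\in(0,\infty)$. The empirical law of $\{\theta_i^{(\ell)}\}_{i>r}$ converges to $H_\ell$. For $i\le r$, $\theta_i^{(\ell)}\to\vartheta_i^{(\ell)}<\infty$. Finally, $\limsup\theta_{r+1}^{(\ell)}<\vartheta_r^{(\ell)}$ and $\psi_\ell'(\vartheta_r^{(\ell)})>0$, where $\psi_\ell(t)=t+\omega_\ell\int \frac{ts}{t-s}\,dH_\ell(s)$.

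Write $\psi_{\ell,d}$ for $\psi_\Gamma$ when $\Gamma$ has eigenvalues $\{\theta_i^{(\ell)}\}_{i>r}$. After rescaling to $\beta=1$, the SMAI statistic is

$$
T_{\rm SMAI}=\sum_{i\le r}\frac{d(\lambda_i^{(1)}-\lambda_i^{(2)})^2}{v_i^{(1)}+v_i^{(2)}},
$$

where $v_i^{(\ell)}$ is any consistent estimator of $2(\vartheta_i^{(\ell)})^2\psi_\ell'(\vartheta_i^{(\ell)})$. Its p-value $p_{\rm SMAI}$ is computed from $\chi_r^2$.

**Theorem 3.** *Assume (B1), (S) and $\sqrt d\log\{\theta_i^{(1)}/(\beta\theta_i^{(2)})\}\to\mu_i\in\mathbb R$ for $i\le r$. For all sufficiently small $c$, the following hold.*

*(a) If $r\ge2$ and the $\vartheta_i^{(1)}$ are distinct, then $P(\hat\nu=r-1)\to1$, and $T$ converges in law to a noncentral $\chi^2_{r-1}$ with noncentrality*

$$
\min_b\sum_{i\le r}\frac{(\mu_i-b)^2}{2/\psi_1'(\vartheta_i^{(1)})+2/\psi_2'(\vartheta_i^{(2)})}.
$$

*(b) Suppose that $\beta=1$, $\psi_1=\psi_2$, and $(\psi_{1,d}-\psi_{2,d})(\theta_i^{(2)})=o(d^{-1/2})$ for $i\le r$, as in assumption (A3) of [1]. Then $p^\circ-p_{\rm SMAI}\to0$ in probability, with or without ties. In particular, $\limsup P(p_{\rm SMAI}\le\alpha)\le\alpha$ when $\theta_i^{(1)}=\theta_i^{(2)}$ for all $i\le r$.*

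### A chi-square bound without eigengaps

Write $\operatorname{eig}(A)$ for the decreasing vector of eigenvalues of $A$. A GOE matrix is a symmetric matrix with independent $N(0,1)$ entries on the diagonal and $N(0,1/2)$ entries above it.

**Theorem 4.** *Let $D$ be any symmetric $m\times m$ matrix, let $W,W'$ be independent GOE matrices, and let $\sigma,\tau>0$. Put $\Delta=\operatorname{eig}(D+\sigma W)-\operatorname{eig}(D+\tau W')$, let $\bar\Delta$ be the average of its entries, and set*

$$
V=\frac{\|\Delta-\bar\Delta\mathbf 1\|^2}{\sigma^2+\tau^2},\qquad
\nu=m-1+\binom m2\kappa(\sigma,\tau).
$$

*Then $\bar\Delta\sim N(0,(\sigma^2+\tau^2)/m)$ is independent of $V$, and*

$$
P(V>t)\le P(\chi_\nu^2>t)\qquad\text{for all }t.
$$

*If $D$ is a multiple of the identity and $\sigma\ne\tau$ are fixed, then $V/\nu\to1$ in probability as $m\to\infty$.*

## References

1. R. Ma, E. D. Sun, D. Donoho, J. Zou. Principled and interpretable alignability testing and integration of single-cell data. *PNAS* 121 (2024), e2313719121. arXiv:2308.01839.
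2. Z. Zhang, S. Zheng, G. Pan, P.-S. Zhong. Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. *Ann. Statist.* 50 (2022).
3. Z. Bai, J. Yao. Central limit theorems for eigenvalues in a spiked population model. *Ann. Inst. H. Poincaré Probab. Statist.* 44 (2008).
4. T. Lam, N. Dörnemann, H. Dette. A new two-sample test for covariance matrices in high dimensions: U-statistics meet leading eigenvalues. arXiv:2506.06550.
5. X. Xu, M. Wen, L. Feng. Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906.
6. H. Chen, R. Ma. Inference for similarity and alignability between noisy high-dimensional datasets. arXiv:2511.21074.
7. A. Schwartzman, W. F. Mascarenhas, J. E. Taylor. Inference for eigenvalues and eigenvectors of Gaussian symmetric matrices. *Ann. Statist.* 36 (2008).
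8. A. Bykhovskaya, V. Gorin, S. Sodin. How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554.
9. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
10. Z. Bai, X. Ding. Estimation of spiked eigenvalues in spiked models. *Random Matrices Theory Appl.* 1 (2012).
11. G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge, 2010.
12. D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
13. S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34 (2006).
14. D. Jiang, Z. Bai. Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. *Bernoulli* 27 (2021).
15. Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
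16. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).
17. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985).
18. C.-K. Li, R.-C. Li. A note on eigenvalues of perturbed Hermitian matrices. *Linear Algebra Appl.* 395 (2005).
19. M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25 (2015).
20. S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* (2018).

## A. Supplementary Notes

We prove Theorem 4 first. Sections A.2–A.4 then reduce one dataset to the setting of that theorem. In those sections we omit $\ell$ and write $d$ for $d_\ell$. Constants $C$ may depend on $c$ and on the entry distribution, and in the non-Gaussian case on the fixed $r$. They never depend on $n$ or $\Sigma$. The abbreviation "w.h.p." means with probability tending to one.

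### A.1 Proof of Theorem 4

We have $\bar\Delta=(\sigma\operatorname{tr}W-\tau\operatorname{tr}W')/m$. The variable $V$ depends only on the traceless parts $W_0,W_0'$, which are independent of the traces. This proves the first assertion.

For the tail bound, assume $m\ge2$ and, by continuity, that $D$ has simple eigenvalues. Embed $W,W'$ at time 1 in independent symmetric matrix Brownian motions. Let $a(t)=\operatorname{eig}(D+\sigma W_t)$ and $b(t)=\operatorname{eig}(D+\tau W_t')$. By Dyson's theorem [11, Section 4.3], the eigenvalues never collide and

$$
da_i=\sigma\,dB_i+\frac{\sigma^2}2\sum_{j\ne i}\frac{dt}{a_i-a_j},\qquad
db_i=\tau\,dB_i'+\frac{\tau^2}2\sum_{j\ne i}\frac{dt}{b_i-b_j},
$$

where all the Brownian motions are independent. Define $V_t$ from $a(t)-b(t)$ as in the theorem, so that $V_0=0$. For $i<j$, put $u_{ij}=a_i-a_j>0$ and $v_{ij}=b_i-b_j>0$. Each drift vector sums to zero, so Itô's formula gives

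$$
dV_t=2\sqrt{V_t}\,dB_t+\Big\{m-1+\frac1{\sigma^2+\tau^2}\sum_{i<j}(u_{ij}-v_{ij})\Big(\frac{\sigma^2}{u_{ij}}-\frac{\tau^2}{v_{ij}}\Big)\Big\}dt
$$

for a standard Brownian motion $B$. By the arithmetic–geometric mean inequality,

$$
(u-v)\Big(\frac{\sigma^2}u-\frac{\tau^2}v\Big)=\sigma^2+\tau^2-\sigma^2\frac vu-\tau^2\frac uv\le(\sigma-\tau)^2.
$$

Hence the drift of $V$ is at most $\nu$.

Let $R$ be the strong solution of $dR=2\sqrt R\,dB+\nu\,dt$ with $R_0=0$. It is a squared Bessel process, and $R_1\sim\chi_\nu^2$. Since $d\langle V-R\rangle\le4|V-R|\,dt$, the local time of $V-R$ at zero vanishes [12, Lemma IX.3.3]. By Tanaka's formula, $(V-R)^+$ is a nonnegative local supermartingale started at zero. It is therefore zero, and $V_1\le R_1$.

Finally, let $D$ be a multiple of the identity. Both $\|W_0\|_F^2$ and $\|W_0'\|_F^2$ are $\chi_N^2$ with $N=\binom m2+m-1$. Thus

$$
\sqrt V\ge\frac{\big|\sigma\|W_0\|_F-\tau\|W_0'\|_F\big|}{\sqrt{\sigma^2+\tau^2}}=\sqrt{\kappa N}+O_P(1).
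$$

Since $\kappa N/\nu\to1$, this and the tail bound give $V/\nu\to1$. ∎

### A.2 Reduction to Gaussian entries in any dimension

Call $\Gamma\succeq0$ *admissible* if $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le d$. Let $U\in\mathbb R^{n\times k}$ have orthonormal columns, and put

$$
B=d^{-1}Q\Gamma Q^\top,\qquad \Xi=QU,\qquad
F[f]=d^{-1/2}\{\Xi^\top f(B)\Xi-\operatorname{tr}f(B)\,I_k\}.
$$

We use Lindeberg's replacement method [13]. A four moment theorem for spikes in the proportional regime is proved in [14]. Here we need uniformity in $n$ and $\Gamma$.

**Lemma 5.** *Fix $k$ and $m$, and let $L=(\operatorname{tr}f_0(B),F[f_1],\dots,F[f_m])$. Write $E_G$ for expectation with standard Gaussian $Q$. Under (B1),*

$$
E\varphi(L)-E_G\varphi(L)\to0\qquad(d\to\infty).
$$

*The convergence is uniform over $n$, $U$, admissible $\Gamma$, functions $f_j$ in a bounded subset of $C_c^\infty(\mathbb R)$, and functions $\varphi$ whose derivatives of orders 1, 2 and 3 are bounded by a given constant.*

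*Proof.* Let $q\in\mathbb R^n$ be a row of $Q$. The families

$$
\{|v^\top q|^4:\|v\|\le1\},\qquad \{|q^\top Nq-\operatorname{tr}N|^2:\|N\|_F\le1\}\tag{1}
$$

are uniformly integrable over all $n$. To see this, split each $q_j$, and each $q_j^2-1$, into a bounded centered part and a centered remainder. The bounded parts give linear forms bounded in $L^8$, and diagonal and off-diagonal quadratic forms bounded in $L^4$. The remaining terms are uniformly small in $L^4$ and $L^2$, respectively, when the truncation level is large.

By the Helffer–Sjöstrand formula, $f(x)=\int(z-x)^{-1}\pi_f(dz)$ for a complex measure $\pi_f$ on a fixed bounded set. With $\eta=|\operatorname{Im}z|$, we can arrange that $\int\eta^{-a}d|\pi_f|\le C$ for any prescribed $a$. Below, $M$ denotes a bound of the form $C\eta^{-C}$ with an absolute exponent.

We replace the rows by Gaussian rows one at a time. Let $q$ be the current row, and let a minus subscript denote its removal. Put $Y=d^{-1/2}Q_-\Gamma^{1/2}$, $R=(z-YY^\top)^{-1}$, and

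$$
N=d^{-1}\Gamma^{1/2}(I+Y^\top RY)\Gamma^{1/2},\qquad
s=z-q^\top Nq,\qquad
A=U+d^{-1/2}\Gamma^{1/2}Y^\top R\,\Xi_-.
$$

With primes denoting $z$-derivatives, the Schur complement formula gives

$$
\operatorname{tr}(z-B)^{-1}=\operatorname{tr}R+\frac{s'}s,\qquad
\Xi^\top(z-B)^{-1}\Xi=\Xi_-^\top R\,\Xi_-+\frac{A^\top qq^\top A}s .
$$

Let $\bar s=z-\operatorname{tr}N$ and $\epsilon=\bar s-s$. Considering imaginary parts shows that $|s|,|\bar s|\ge\eta$. Admissibility gives $|\bar s|,|\bar s'|\le M$ and $\|N\|_F,\|N'\|_F\le Md^{-1/2}$.

It follows that $L=L_-+J$, where $L_-$ does not depend on $q$ and each component of $J$ has the form $\int P_z(q)\,(\bar s/s)\,\pi_f(dz)$. Here

$$
P_z=\frac{\bar s'\epsilon-\bar s\epsilon'}{\bar s^2}\quad\text{for the trace},\qquad
P_z=\frac{A^\top qq^\top A-s'I}{\sqrt d\,\bar s}\quad\text{for }F.
$$

Both are even polynomials in $q$ of degree at most two.

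First condition on $Q_-$ with $\|\Xi_-\|_F^2\le2kd$, so that $\|A\|\le M$. By (1), the variables $d|P_z|^2/M^2$ and $d|\epsilon|^2/M^2$ are uniformly integrable. Also,

$$
\Big|\frac{\bar s}s-1\Big|\le M\min(1,|\epsilon|),\qquad
\Big|\frac{\bar s}s-1-\frac\epsilon{\bar s}\Big|\le M\min(|\epsilon|,|\epsilon|^2).
$$

By uniform integrability, the last bound has $L^2$ norm $M\,o(d^{-1/2})$. Put $J_1=\int P_z\,d\pi_f$ and $J_2=\int P_z(\epsilon/\bar s)\,d\pi_f$, componentwise. Averaging preserves uniform integrability, so $d|J|^2$ is uniformly integrable. The two displayed bounds, with Cauchy–Schwarz for the second, give

$$
E_q|J-J_1|^2=o(1/d),\qquad E_q|J-J_1-J_2|=o(1/d).
$$

Taylor's formula with remainder $C\min(|J|^2,|J|^3)$ now yields

$$
E_q\varphi(L)=\varphi(L_-)+\nabla\varphi(L_-)\cdot E_q(J_1+J_2)+\tfrac12E_q\nabla^2\varphi(L_-)[J_1,J_1]+o(1/d).
$$

The expectations on the right involve even polynomials of degree at most four. By (B1), they are unchanged when $q$ is Gaussian.

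On the complementary event we use $E_q|J|\le Cd^{-1/2}(1+\|\Xi_-\|_F^2/d)$. The variable $\|\Xi_-\|_F^2/d$ has mean at most $k$ and variance $O(1/d)$, so this event contributes $O(d^{-3/2})$ to the difference. Summing over the $d$ rows completes the proof. ∎

### A.3 Location of the leading eigenvalues

We use three standard facts.

**(F1)** If $\Xi$ is a $d\times k$ standard Gaussian matrix, $k\le d$, and $A$ is a fixed symmetric matrix, then $E\|\Xi^\top A\Xi-(\operatorname{tr}A)I\|\le C\|A\|\sqrt{kd}$. This follows from Bernstein's inequality and a net of the sphere.

**(F2)** Changing one row of $Q$ changes $B$ by a matrix of rank at most two. By the bounded differences inequality, $d^{-1}\operatorname{tr}(z-B)^{-1}$ has fourth central moment at most $C/(d^2\eta^4)$.

**(F3)** If $x>\|B\|$ and $\Theta\succ0$, then the matrices
$$
x-B-d^{-1}\Xi\Theta\Xi^\top\quad\text{and}\quad\Theta^{-1}-d^{-1}\Xi^\top(x-B)^{-1}\Xi
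$$
have equally many negative eigenvalues and equally many zero eigenvalues. They are the two Schur complements of one block matrix.

The next two lemmas are dimension-free forms of the Marchenko–Pastur equation and the classical edge formula [15]. Related Gaussian norm bounds appear in [16].

**Lemma 6.** *Let $\Gamma$ be admissible, let $0<\eta\le1$, and put $g_0(z)=E_G\,d^{-1}\operatorname{tr}(z-B)^{-1}$. If $|g_0|\ge c_1$ and $|1-\gamma_ig_0|\ge c_1$ for all $i$, then*

$$
|\psi_\Gamma(1/g_0(z))-z|\le C(c_1)/(d\eta^3).
$$

*Proof.* Write $B=d^{-1}\sum_i\gamma_i\xi_i\xi_i^\top$ with independent standard Gaussian vectors $\xi_i$, and let $B^{(i)}$ omit the $i$th term. Put

$$
a_i=d^{-1}\xi_i^\top(z-B)^{-1}\xi_i,\qquad e_i=d^{-1}\xi_i^\top(z-B^{(i)})^{-1}\xi_i-g_0.
$$

The Sherman–Morrison formula gives $a_i=(g_0+e_i)/\{1-\gamma_i(g_0+e_i)\}$. Equivalently,

$$
a_i=\frac{g_0}{1-\gamma_ig_0}+\frac{e_i+\gamma_ie_i^2(1+\gamma_ia_i)}{(1-\gamma_ig_0)^2}.
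$$

Interlacing gives $|Ee_i|\le C/(d\eta)$. Gaussian quadratic form moments and (F2) give $E|e_i|^4\le C/(d^2\eta^4)$. Also, $|a_i|\le\|\xi_i\|^2/(d\eta)$. Substitute these bounds into the identity $zg_0=1+d^{-1}\sum_i\gamma_iEa_i$, use $\sum_i\gamma_i\le d$, and divide by $g_0$. ∎

The functional $x(\Gamma)$ is homogeneous, is nondecreasing in the eigenvalues, and is at least $\|\Gamma\|+d^{-1}\operatorname{tr}\Gamma$. The first two properties imply

$$
x_j/x_{j+1}\le\theta_j/\theta_{j+1}\qquad\text{if }\theta_{j+1}>0.\tag{2}
$$

Let $\Gamma_k$ be $\Sigma$ with its first $k$ eigenvalues set to zero, and let $B_k=d^{-1}Q\Gamma_kQ^\top$.

**Lemma 7.** *Assume (B1) and (B2). For every $\varepsilon>0$ and every sequence of matrices $\Sigma$, w.h.p.*

$$
(1-\varepsilon)x_j\le\lambda_j\le\|B_{j-1}\|\le(1+\varepsilon)x_j\qquad\text{for all }j\le r+1.
$$

*For Gaussian entries, the failure probability is exponentially small in $d$.*

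*Proof.* If $\theta_j=0$, all the terms vanish. Otherwise put $\Gamma=\Sigma\wedge\theta_j$ and rescale so that $x(\Gamma)=1$. Then $\Gamma$ is admissible. Since $\Gamma_{j-1}\preceq\Gamma\preceq\Sigma$, interlacing gives

$$
\operatorname{eig}_j(B)\le\lambda_j\le\|B_{j-1}\|\le\|B\|.
$$

We bound the two outer terms. Their square roots are $d^{-1/2}$-Lipschitz in $Q$, so they concentrate exponentially in the Gaussian case.

*Gaussian upper bound.* Let $\zeta\in\mathbb R^d$ and $\zeta'\in\mathbb R^n$ be independent standard Gaussian vectors. The Chevet–Gordon inequality [17] gives

$$
E\|Q\Gamma^{1/2}\|\le E\sup_{\|v\|\le1}\big\{\|\zeta\|\,\|\Gamma^{1/2}v\|+\zeta'^\top\Gamma^{1/2}v\big\}.
$$

For $t>\|\Gamma\|$ we have $\|v\|^2=\|\Gamma^{1/2}v\|^2/t+v^\top(I-\Gamma/t)v$. By Cauchy–Schwarz, the supremum is at most $\{t\|\zeta\|^2+\zeta'^\top\Gamma(I-\Gamma/t)^{-1}\zeta'\}^{1/2}$, whose mean is at most $\sqrt{d\psi_\Gamma(t)}$. Thus $E\|B\|^{1/2}\le1$.

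*Gaussian lower bound.* By concentration, it suffices to rule out a sequence with $j=o(d)$ along which the median of $\operatorname{eig}_j(B)$ is at most $1-4\varepsilon$. Along such a sequence, $\operatorname{eig}_j(B)\le1-3\varepsilon$ w.h.p. Pass to a subsequence on which $\|\Gamma\|\to\gamma$ and, using (F2), the spectral distribution of $B$ converges in probability to a fixed law $\rho$ on $[0,1-3\varepsilon]$. Put $g_\rho(z)=\int(z-s)^{-1}\rho(ds)$.

The first $j$ eigenvalues of $\Gamma$ equal $\|\Gamma\|$. Hence $B=B'+d^{-1}\|\Gamma\|\Xi\Xi^\top$, where $\Xi$ is a $d\times j$ Gaussian matrix independent of $B'$. The matrix $\tilde B=B'\wedge(1-3\varepsilon)\preceq B'$ also has limiting law $\rho$. By (F1),

$$
\big\|d^{-1}\Xi^\top(1-2\varepsilon-\tilde B)^{-1}\Xi-g_\rho(1-2\varepsilon)I\big\|=o_P(1).
$$

If $\gamma g_\rho(1-2\varepsilon)>1$, then (F3) would give $j$ eigenvalues of $B$ above $1-2\varepsilon$ w.h.p., which is excluded. As $g_\rho$ is strictly decreasing to the right of the support, $w=g_\rho(1-\varepsilon)>0$ satisfies $\gamma w<1$.

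The maps $w'\mapsto\psi_\Gamma(1/w')$ are therefore uniformly Lipschitz near $w$. Apply Lemma 6 at $z=1-\varepsilon+i\eta$, let $d\to\infty$, and then let $\eta\to0$. We obtain $\psi_\Gamma(1/w)\to1-\varepsilon$. Since eventually $1/w>\|\Gamma\|$, this contradicts $x(\Gamma)=1$. A union bound over $j$ completes the Gaussian case.

*General entries.* Now $r$ is fixed. Take $\chi\in C_c^\infty$ with values in $[0,1]$, equal to 1 on $[0,a]$ and to 0 on $[a',\infty)$. The variable $Z=d-\operatorname{tr}\chi(B)$ lies between the number of eigenvalues in $[a',\infty)$ and the number in $(a,\infty)$.

For $(a,a')=(1+\varepsilon/2,1+\varepsilon)$, we have $Z=0$ w.h.p. in the Gaussian case. Lemma 5, applied to a smooth step function of $Z$, gives $Z<1$ w.h.p. in general. For $(a,a')=(1-\varepsilon,1-\varepsilon/2)$, the Gaussian bound $Z\ge j$ likewise gives $Z>j-1$ w.h.p. These imply the two required inequalities. ∎

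### A.4 An expansion that is uniform in the eigengaps

Suppose that $1\le k\le r$ is deterministic, that $x_k>e^{2c}x_{k+1}$, and that

$$
r^2\delta\to0,\qquad r^{3/2}/(\delta\sqrt d)\to0.\tag{3}
$$

Under (B2), the $\delta$ of the algorithm satisfies (3) in both datasets. Divide $\{1,\dots,k\}$ into consecutive *blocks* by cutting after $i$ whenever $\theta_i>e^\delta\theta_{i+1}$. For a block $I$, put

$$
\theta_I=\max_{i\in I}\theta_i,\qquad D_I=-\operatorname{diag}(\theta_I/\theta_i)_{i\in I}.
$$

**Proposition 8.** *There are deterministic numbers $\sigma_I$ with $2\le d\sigma_I^2\le C$ such that*

$$
\max_{i\le k}|y_i-\log\theta_i|=O_P(\sqrt{r/d}),\qquad
\max_I\max_{i\in I}|\hat\sigma_i/\sigma_I-1|=O_P(r\delta).\tag{4}
$$

*On an extension of the probability space, there are independent GOE matrices $W_I$ such that*

$$
\sum_I\big\|(y_i-\log\theta_i)_{i\in I}-\{\operatorname{eig}(D_I+\sigma_IW_I)-\operatorname{eig}(D_I)\}\big\|^2=o_P(1/d).\tag{5}
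$$

*Proof.* We start from the usual determinant equation for outliers [2, 3]. All error bounds below hold simultaneously in $i$ and $I$.

*Step 1: resolvent bounds.* Rescale so that $x_k=1$, and fix constants $e^{-2c}<a_1<\dots<a_5<1$. Take $\Gamma=\Gamma_k$, which is admissible, and $B=B_k$. Let $U$ contain the first $k$ eigenvectors of $\Sigma$, and let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$. Then $d^{-1}XX^\top=B+d^{-1}\Xi\Theta\Xi^\top$. By Lemma 7, we may work on the event

$$
\Omega=\{\|B\|\le a_1,\ \lambda_k\ge a_5\}.
$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,a_1]$ and supported in $(-a_2,a_2)$. For $|z|>a_2$, define

$$
f_z(s)=\frac{z\chi(s)}{z-s},\qquad F(z)=F[f_z],\qquad
g(z)=\frac{E_G\operatorname{tr}f_z(B)}{dz},\qquad h=-g'.
$$

Thus $g(x)$ is the integral of $(x-s)^{-1}$ against a subprobability measure on $[0,a_2]$ of mass $1-o(1)$. On $[a_4,\infty)$ it follows that:

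- $xg(x)$ is nonincreasing, and $h\ge g^2$;
- $xg(x)$ and $x^2h(x)$ lie in $[1/2,C]$;
- $\log g$ and $\log h$ are Lipschitz functions of $\log x$.

For Gaussian entries, $\Xi$ and $B$ are independent, and the Poincaré inequality gives $\operatorname{Var}\operatorname{tr}f(B)\le4\sup_{s\ge0}s|f'(s)|^2$. With (F1), this shows that, uniformly on $|z|=a_3$,

$$
E\|F(z)\|\le C\sqrt r,\qquad E|d^{-1}\operatorname{tr}f_z(B)-zg(z)|\le C/d.
$$

For fixed $r$, these bounds extend to general entries by Lemma 5 with $\varphi(L)=(1+|L-E_GL|^2)^{1/2}$, applied to real and imaginary parts.

Both random functions are analytic in $1/z$ on the disc $|1/z|<1/a_2$. Put $g_B(x)=d^{-1}\operatorname{tr}(x-B)^{-1}$ and $h_B=-g_B'$. Cauchy's formula gives

$$
\sup_{x\ge a_4}\{\|F(x)\|+\|xF'(x)\|\}=O_P(\sqrt r),\qquad
\sup_{x\ge a_4}\Big\{\Big|\frac{g_B}g-1\Big|+\Big|\frac{h_B}h-1\Big|\Big\}=O_P(1/d).\tag{6}
$$

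The interlacing inequalities $\operatorname{eig}_j(B)\le\lambda_j\le\operatorname{eig}_{j-k}(B)$, for $j>k$, give

$$
\hat g_i=g_B(\lambda_i)\{1+O(r/d)\},\qquad \hat h_i=h_B(\lambda_i)\{1+O(r/d)\}.\tag{7}
$$

*Step 2: first-order estimates.* Applying (F3) at $x=\lambda_i$ gives the exact identity

$$
-g_B(\lambda_i)=\operatorname{eig}_i\Big(-\Theta^{-1}+\frac{F(\lambda_i)}{\lambda_i\sqrt d}\Big),\qquad i\le k.\tag{8}
$$

Since $\lambda_ig_B(\lambda_i)\ge1$, Weyl's inequality and (6) imply

$$
\theta_ig_B(\lambda_i)=1+O_P(\sqrt{r/d}).\tag{9}
$$

Together with (7), this proves the first part of (4).

Because $g(a_4)\ge(a_5/a_4)g(\lambda_k)$ on $\Omega$, (6) and (9) force $\theta_kg(a_4)>1$ for large $d$. Hence there is a deterministic $t_I>a_4$ with $g(t_I)=1/\theta_I$. Define

$$
\sigma_I^2=\frac{2h(t_I)}{d\,g(t_I)^2}.
$$

For $i\in I$ we have $0\le\log(\theta_I/\theta_i)\le r\delta$. Also, $\sqrt{r/d}=o(\delta)$ by (3). Since $xg(x)$ is nonincreasing,

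$$
|\log(\lambda_i/t_I)|\le|\log\{g(\lambda_i)/g(t_I)\}|=O_P(r\delta).\tag{10}
$$

The second part of (4) follows from (6), (7) and (10).

*Step 3: separating the blocks.* For $i\in I$, multiply (8) by $\theta_I$, and note that $\theta_I/t_I\le2$. By (6) and (10), replacing $\lambda_i$ by $t_I$ on the right changes it by $O_P(r\delta\sqrt{r/d})$.

The diagonal entries of $-\theta_I\Theta^{-1}$ indexed by $I$ are at distance at least $\delta/2$ from all the others. The perturbation has norm $O_P(\sqrt{r/d})=o_P(\delta)$. So w.h.p. the spectrum of the perturbed $I\times I$ block is at distance at least $\delta/4$ from that of the complementary block, and it occupies the positions $I$ in their ordered union.

We use the following bound [18]. If the two diagonal blocks of a symmetric matrix have spectra at distance $\eta$, then deleting the off-diagonal block $A$ moves each ordered eigenvalue by at most $\|A\|^2/\eta$. Consequently, entrywise,

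$$
(-\theta_Ig_B(\lambda_i))_{i\in I}=\operatorname{eig}(D_I+E_I)+O_P\Big(r\delta\sqrt{\frac rd}+\frac r{d\delta}\Big),\qquad
E_I=\frac{F_{II}(t_I)}{t_Ig(t_I)\sqrt d}.
$$

By (7) and (9),

$$
y_i-\log\theta_i=\theta_I/\theta_i-\theta_Ig_B(\lambda_i)+O_P\big(r/d+r\delta\sqrt{r/d}\big).
$$

There are at most $r$ entries. By (3), the total Euclidean error is $o_P(d^{-1/2})$. This proves (5) with $E_I$ in place of $\sigma_IW_I$.

*Step 4: Gaussian approximation.* By the Hoffman–Wielandt inequality, it remains to construct $W_I$ with

$$
\sum_I\|E_I/\sigma_I-W_I\|_F^2=o_P(1).\tag{11}
$$

First let the entries be Gaussian, and condition on $B$ with $\|B\|\le a_1$. The matrices $F_{II}(t_I)$ are then independent. Each has the law of $d^{-1/2}\sum_{a\le d}w_a(\zeta_a\zeta_a^\top-I_{|I|})$, where the $\zeta_a$ are independent standard Gaussian vectors, $1\le w_a\le C$, and $d^{-1}\sum_aw_a^2=t_I^2h_B(t_I)$.

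Divide this matrix by $\{2t_I^2h_B(t_I)\}^{1/2}$. Let $Z=(Z_e)$ list its diagonal entries and $\sqrt2$ times its entries above the diagonal. Then $Z$ has identity covariance. Gaussian integration by parts gives

$$
E[Z_e\varphi(Z)]=\sum_{e'}E[\tau_{ee'}\partial_{e'}\varphi(Z)],\qquad
\tau_{ee'}=\tfrac12\langle\nabla Z_e,\nabla Z_{e'}\rangle,\qquad E\tau=\mathrm{Id}.
$$

Under this identity, the squared 2-Wasserstein distance from $Z$ to a standard Gaussian vector is at most $\sum_{e,e'}\operatorname{Var}\tau_{ee'}$ [19, Proposition 3.1]. Here $\tau_{ee'}=0$ unless the index pairs $e,e'$ meet. When they meet, it is a sum of $d$ independent terms, each of variance $O(d^{-2})$. The squared distance is thus $O(|I|^3/d)$, which is the familiar rate for Wishart matrices [20].

Since $\sum_I|I|^3\le r^3=o(d)$, these couplings and (6) give (11).

For general entries, $r$ is fixed, and $g$, $t_I$ and $\sigma_I$ are the same as in the Gaussian model. Along any subsequence with constant block structure, Lemma 5 shows that $(E_I/\sigma_I)_I$ converges in law to independent GOE matrices. The Prokhorov distance therefore tends to zero, and Strassen's coupling theorem gives (11). ∎

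### A.5 Proof of Theorem 1

Consider any sequence of null models. Define the deterministic indices

$$
k_\ell=\max\{j\le r:x_j^{(\ell)}>e^{2c}x_{j+1}^{(\ell)}\},\qquad k=\min(k_1,k_2).
$$

By Lemma 7, $K(3c)\le k\le K(c)$ w.h.p. If $k\le1$, then $p=1$ w.h.p., so assume $k\ge2$. Let $T_k$ be the statistic formed from the first $k$ terms. Then $T\le T_k$ w.h.p., which accounts for the data-dependent choice of terms.

Apply Proposition 8 to each dataset with its own $k_\ell$, using independent couplings. Under $H_0$, both datasets have the same cuts before $k$. Both also have a block ending at $k$. Indeed, if $k=k_1<k_2$, then (2) and $H_0$ give $\theta_k^{(2)}/\theta_{k+1}^{(2)}>e^{2c}$, and the other case is symmetric. So the blocks within $\{1,\dots,k\}$ and their matrices $D_I$ are common to the two datasets.

For these blocks put

$$
\Delta_I=\operatorname{eig}(D_I+\sigma_I^{(1)}W_I^{(1)})-\operatorname{eig}(D_I+\sigma_I^{(2)}W_I^{(2)}),\qquad
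s_I^2=(\sigma_I^{(1)})^2+(\sigma_I^{(2)})^2\ge2/d.
$$

Define

$$
T_*=\min_b\sum_I\frac{\|\Delta_I-b\mathbf 1\|^2}{s_I^2}
=\sum_I\frac{\|\Delta_I-\bar\Delta_I\mathbf 1\|^2}{s_I^2}+\min_b\sum_I\frac{|I|(\bar\Delta_I-b)^2}{s_I^2}.
$$

By Theorem 4, the last term is chi-square with one degree of freedom fewer than the number of blocks. It is independent of the summands before it, which are also mutually independent. Applying the tail bound of Theorem 4 to each summand shows that $T_*$ is stochastically dominated by $\chi_\nu^2$, where

$$
\nu=k-1+\sum_I\binom{|I|}2\kappa(\sigma_I^{(1)},\sigma_I^{(2)})\in[1,r^2].
$$

The square root of each statistic is a weighted Euclidean distance to the constant vectors, and $\log\theta_i^{(1)}-\log\theta_i^{(2)}$ is constant in $i$. Hence (4) and (5) give

$$
\sqrt{T_k}=\{1+O_P(r\delta)\}\{\sqrt{T_*}+o_P(1)\}=\sqrt{T_*}+o_P(1),\tag{12}
$$

because $\sqrt{T_*}=O_P(r)$ and $r^2\delta\to0$.

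Next we bound $\hat\nu$ from below. By (4), w.h.p. all consecutive indices within a block are linked in Step 4 of the algorithm. Thus every pair counted in $\nu$ is also counted in $\hat\nu$. The function $\sqrt{\kappa(\sigma,\tau)}$ is Lipschitz in $\log(\sigma/\tau)$. The Euclidean triangle inequality over at most $r^2$ pairs gives

$$
\sqrt{\hat\nu}\ge\sqrt\nu-O_P(r^2\delta)=\sqrt\nu-o_P(1).
$$

Let $q(\nu)$ be the $1-\alpha$ quantile of $\chi_\nu=\sqrt{\chi^2_\nu}$, which is increasing in $\nu$. For some deterministic $\varepsilon_d\to0$, we have shown that

$$
P(p\le\alpha)\le P\big\{\chi_\nu\ge q\big((\sqrt\nu-\varepsilon_d)^2\big)-\varepsilon_d\big\}+o(1).
$$

Along subsequences where $\nu$ converges, the right side tends to $\alpha$ by continuity. Where $\nu\to\infty$, it does so because $\chi_\nu-\sqrt\nu$ converges in law to $N(0,1/2)$. The sequence of models was arbitrary, so the upper bound is uniform.

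For equality, take $\Sigma_1=\Sigma_2=\operatorname{diag}(2,1)$. There are two singleton blocks, and w.h.p. $K(c)=K(3c)=2$ and $\hat\nu=1$. By (12), $T$ converges in law to $\chi_1^2$.

For $p^\circ$, omit the minimization over $b$. The block means then contribute one more degree of freedom. The rest of the argument is unchanged and applies whenever $k\ge1$. Matrices of rank one give equality. ∎

### A.6 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We have $k_\ell\ge m$, and Lemma 7 gives $K(3c)\ge m$ w.h.p. Let $\mathcal D^2$ be the minimum in the statement. By (4) and $\sigma_I^2\le C/d$,

$$
\sqrt T\ge C^{-1}\sqrt d\,\mathcal D-O_P(r).
$$

Since $\hat\nu\le r^2$, the critical value of $\sqrt T$ is $O(r)$. The claim follows. ∎

*Proof of Theorem 3.* Consider one dataset, and put $\Gamma=\Gamma_r$. The function $\psi_\Gamma$ is convex on $(\|\Gamma\|,\infty)$, and eventually $\psi_\Gamma'(\theta_r)>0$. Hence $x_r\ge\psi_\Gamma(\theta_r)\to\psi(\vartheta_r)$. For a fixed $t$ slightly below $\vartheta_r$,

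$$
\limsup x_{r+1}\le\psi(t)<\psi(\vartheta_r).
$$

For small $c$, therefore, $K(c)=K(3c)=r$ w.h.p., and Proposition 8 applies with $k=r$. We use the notation of its proof. The rescaling factor used there is now bounded above and below.

We have $g(t_I)=1/\theta_I$, and $\|\Gamma\|/\theta_I$ is bounded away from 1. So on a disc about $t_I$ of small fixed radius $\varrho$, both $|g|$ and $\min_i|1-\gamma_ig|$ are bounded below. The function

$$
\Phi(z)=\psi_\Gamma(1/g(z))-z
$$

is analytic and bounded on this disc. By Lemma 7, $|g-g_0|$ is exponentially small where $\eta\ge d^{-1/3}$. Lemma 6 gives $|\Phi|\le C/(d\eta^3)$ there, and boundedness gives the same inequality for smaller $\eta$.

On the boundary circle, $|(z-t_I)^2-\varrho^2|=2\varrho\eta$. The maximum principle, applied to $\{(z-t_I)^2-\varrho^2\}^3\Phi(z)$, gives $\Phi=O(1/d)$ on the disc of radius $\varrho/2$. Hence $\Phi'(t_I)=O(1/d)$ and, by (10), $\Phi(\lambda_i)=O_P(1/d)$. With (6) and (7), these two facts give

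$$
d\sigma_I^2=\frac2{\psi'(\vartheta_i)}+o(1),\qquad
\lambda_i=\psi_\Gamma(e^{y_i})+O_P(1/d),\qquad i\in I.\tag{13}
$$

(a) All blocks are eventually singletons, and w.h.p. there are no links. By (5) and (13), the variables $\sqrt d(y_i^{(1)}-y_i^{(2)}-\log\beta)$ converge to independent normal variables. Their means are $\mu_i$ and their variances are $2/\psi_1'(\vartheta_i^{(1)})+2/\psi_2'(\vartheta_i^{(2)})$. The weighted residual sum of squares has the stated limit.

(b) Expanding (13) at $\theta_i^{(2)}$ and using the matching condition gives

$$
\lambda_i^{(1)}-\lambda_i^{(2)}=\vartheta_i\psi'(\vartheta_i)(y_i^{(1)}-y_i^{(2)})+o_P(d^{-1/2}).
$$

Thus both $T_{\rm SMAI}$ and $T^\circ$ equal $\frac d4\sum_i\psi'(\vartheta_i)(y_i^{(1)}-y_i^{(2)})^2+o_P(1)$. By (4) and (13), every estimated $\kappa$ tends to zero, so the degrees of freedom tend to $r$. Therefore $p^\circ-p_{\rm SMAI}\to0$ in probability. The last assertion follows from Theorem 1. ∎

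### A.7 Further consequences of the theory

*The correction cannot be omitted.* Take $\Sigma_\ell=\operatorname{diag}(\theta I_r,I_{n_\ell-r})$ in (S), with $\omega_1\ne\omega_2$, $\theta>1+\max_\ell\sqrt{\omega_\ell}$ and $c$ small. There is a single block, and by (13) its two standard errors differ in the limit. By (12), $T$ converges in law to the variable $V$ of Theorem 4 with $m=r$. If $T$ were referred to $\chi^2_{r-1}$, its limiting size would tend to one as $r\to\infty$.

*The rank may be overstated.* The proof of Theorem 1 uses proportionality only for $i\le\max(k_1,k_2)$. Suppose that only the first $r_0<r$ eigenvalues are proportional, and that $\theta_j^{(\ell)}\le e^{2c}\theta_{j+1}^{(\ell)}$ for $r_0<j\le r$. Then $k_\ell\le r_0$ by (2), and the level is still controlled.

*The gap parameter may tend to zero.* Theorem 1 holds for every fixed $c$. By a diagonal argument, it also holds along some sequence $c_d\downarrow0$ that does not depend on the covariance matrices. The test depends on $c$ only through $K(c)$ and $K(3c)$. With this one sequence, Theorem 3 therefore holds for every model satisfying its assumptions.
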